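# Mediators and Pure Linear Deviations Characterize the Sequence Form

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Farina and Sandholm (2024) proved that the linear deviations of a sequence-form strategy set are those a player can carry out by sending untimed queries to a mediator. They deduced that every linear deviation is a mixture of *pure* ones, which take pure strategies to pure strategies. Linear-swap regret can now be minimized on general convex sets, so we ask which strategy sets share this interpretation. We show that a polytope has an exact deterministic mediator only if it is a sequence-form polytope. The same conclusion holds if its linear maps into one fixed tree with five decision points are mixtures of pure ones. It also holds if its own linear deviations are such mixtures once the player has an outside option. If the mediator may randomize, the admissible polytopes are exactly the projective images of sequence-form polytopes. Finally, every compact convex set has a finite randomized mediator that is exact up to any prescribed error, however long the deviator's decision problem is.

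## 1 Introduction

A no-regret learner is measured against a set of *deviations*, which are rules for replacing the strategies it played by others. The linear deviations (Gordon et al., 2008) are a large set against which learning is still efficient in extensive-form games. They lead to *linear correlated equilibria* (Farina and Pipis, 2023).

Zhang, Farina and Sandholm (2024), henceforth ZFS, gave these algebraic objects an operational meaning. A mediator holds a recommended strategy, and a deviator queries it while playing, at any pace. On sequence-form strategy sets, this implements exactly the linear maps. One mediator suffices for every decision problem the deviator might face, a fact that ZFS use to prove a revelation principle. It also follows that every linear deviation is a mixture of pure ones. ZFS observe that this last property fails for a trapezoid.

Many strategy sets do not come from trees, such as those of teams, of players with imperfect recall, and of decision problems on DAGs. The algorithms for linear deviations now cover general convex sets (Daskalakis et al., 2025; Anagnostides et al., 2026). We ask how far the interpretation extends: *which strategy sets have a mediator?*

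Our first result is a converse to the theorem of ZFS.

**Theorem** (Deterministic mediators). *The following are equivalent for a polytope $P$.*

- *$P$ is a sequence-form polytope.*
- *Some deterministic mediator implements exactly the linear maps from $P$ to tree-form decision problems.*
- *Every linear map from $P$ to one fixed tree with five binary decision points is a mixture of pure ones.*
- *After an outside option is added to $P$, every linear deviation is a mixture of pure ones.*

The last condition mentions neither trees nor timing, yet it forces a perfect-recall decision tree to exist. We recover that tree from a graph on the facets of $P$. The outside option cannot be omitted, as the octahedron shows.

Our second result determines what randomization adds.

**Theorem** (Randomized mediators). *A polytope has an exact randomized mediator if and only if it is projectively equivalent to a sequence-form polytope. For every $\varepsilon>0$, every compact convex set has an $\varepsilon$-exact one.*

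Thus the trapezoid of ZFS does have a mediator, although it must randomize. A pentagon has only approximate ones.

## 2 Preliminaries

We follow the notation of ZFS and, like them, say "linear" for affine maps between strategy sets.

### 2.1 Tree-Form Decision Problems and Untimed Deviators

A *tree-form decision problem* has sequences $\sigma\in\Sigma$, with root $\varnothing$, and decision points $j$. After $\sigma$, the player observes some $j\in C_\sigma$, and we write $p_j=\sigma$. It then picks an action $a$ and reaches the sequence $ja$, whose parent is $p_{ja}=j$. We write $\mathcal X$ both for the problem and for its set of pure strategies, so that
$$\operatorname{co}\mathcal X=\Big\{x\in\mathbb R^\Sigma_{\ge0}: x(\varnothing)=1,\ x(p_j)=\sum_a x(ja)\ \ \forall j\Big\}.$$
A *sequence-form polytope* is a polytope affinely isomorphic to such a set. Observations correspond to Cartesian products. Decisions correspond to *joins*, that is, convex hulls of polytopes in independent affine subspaces. So the sequence-form polytopes are those built from points by products and joins.

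Suppose that a mediator holds $y\in\mathcal Y$ and a deviator faces $\mathcal X$. The mediator's state is a sequence $\tau$ of $\mathcal Y$, initially the root. Before each of its own actions, an *untimed deviator* may make any number of queries. A query names some $\tilde\jmath\in C_\tau$, returns the action $a$ of $y$ there, and moves the state to $\tilde\jmath a$.

**Theorem 2.1** (ZFS, Theorem A.2 and Corollary A.1). *The maps $\mathcal Y\to\operatorname{co}\mathcal X$ induced by randomized untimed deviators are exactly the linear maps. Each is a mixture of the linear maps $\mathcal Y\to\mathcal X$ induced by deterministic deviators.*

### 2.2 General Strategy Polytopes

Let $P$ be a nonempty polytope, whose vertices are the pure strategies. A linear map between polytopes is *pure* if it sends vertices to vertices. We call $P$ *purifiable* if every linear map $P\to P$ is a mixture of pure ones. The join of $P$ with a point is denoted $P^+$. It is the strategy set of a player who may take an outside option instead of playing in $P$.

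Let $V$ be the space of affine functions on $P$, and let $K=K(P)$ be the cone of nonnegative ones. The points of $P$ are the linear functionals on $V$ that are nonnegative on $K$ and send the constant $1$ to $1$. An *atom* is a generator of an extreme ray of $K$, scaled to have maximum $1$. When $\dim P\ge1$, the atoms are the slacks of the facets. A function is *Boolean* if it is $0$ or $1$ at every vertex.

For $f\in K$, let $[f]$ be the smallest face of $K$ containing $f$. It consists of the members of $K$ that vanish wherever $f$ does. We use the following facts without comment.

- If $f$ is a positive combination of members of $K$, each of them lies in $[f]$.
- For Boolean $f$ and $g$, we have $g\in[f]$ if and only if $g\le f$.
- Every face of $K$ is uniquely a direct sum of indecomposable faces, its *components*. Each indecomposable subface lies in one component.

## 3 Mediators for General Strategy Sets

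Any query protocol of bounded length with finitely many messages unfolds into a tree. The following definition therefore covers all such protocols.

**Definition 3.1.** A *mediator* for $P$ is a tree-form decision problem $\mathcal Y$ together with a function $\mu$ from the vertices of $P$ to $\operatorname{co}\mathcal Y$. When the recommendation is $x$, it answers queries according to the mixed strategy $\mu(x)$. It is *deterministic* if $\mu$ takes values in $\mathcal Y$. It is *exact* if, for every $\mathcal X$, the maps that untimed deviators induce are exactly the linear maps $P\to\operatorname{co}\mathcal X$.

By Theorem 2.1, the induced maps are the compositions $\psi\circ\mu$ with $\psi$ linear. Taking $\psi$ to be the identity shows that $\mu$ is linear whenever the mediator is exact.

The maps in this definition occur as parts of ordinary deviations. A player who faces either $P$ or $\mathcal X$, depending on its type, has strategy set $P\times\operatorname{co}\mathcal X$. It can use the recommendation for one type while playing as the other.

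## 4 Characterization of the Sequence Form

Let $\mathcal X_0$ be the following problem. The player first stops or continues. If it continues, it faces either a final binary choice or a second choice between stopping and continuing. If it continues again, it faces one of two final binary choices. With one coordinate per decision point,
$$\operatorname{co}\mathcal X_0=\{(f,g,h,k,k'):\ 0\le k,k'\le g\le f\le1,\ \ 0\le h\le f\}.$$

**Theorem 4.1.** *For a polytope $P$, the following are equivalent.*

1. *$P$ is a sequence-form polytope.*
2. *$P$ has an exact deterministic mediator.*
3. *Every linear map $P\to\operatorname{co}\mathcal X_0$ is a mixture of pure ones.*
4. *$P^+$ is purifiable.*

Theorem 2.1 gives (1)⇒(2)⇒(3) and (1)⇒(4). Appendix B proves (3)⇒(1) and (4)⇒(1).

The theorem applies directly to any player who opens with a nontrivial decision and never forgets it.

**Corollary 4.2.** *Suppose that $P$ is a join of two polytopes, or has a face isomorphic to $\operatorname{co}\mathcal X_0$. Then $P$ is purifiable if and only if it is a sequence-form polytope.*

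*Proof.* Let $P$ be purifiable. If a mixture of maps has its image in a face, so does each of the maps. In the second case this gives (3). In the first case, let $P$ be the join of $P_1$ and $P_2$. Collapsing $P_2$ to one of its vertices retracts $P$ linearly onto a face $P_1^+$. So every deviation of $P_1^+$ extends to $P$, and $P_1^+$ is purifiable. The same holds for $P_2^+$, and Theorem 4.1 applies to both. The converse is Theorem 2.1. ∎

The failure of purification also shows up in the set of equilibria.

**Corollary 4.3.** *Suppose that $P$ is not a sequence-form polytope. Then some two-player game, in which Player 1 has strategy set $P\times\operatorname{co}\mathcal X_0$, has a correlated profile that admits a profitable linear deviation but no profitable pure linear deviation.*

*Proof.* Take a linear $\phi:P\to\operatorname{co}\mathcal X_0$ that is not a mixture of pure maps. By separation, there are vectors $u_x$, indexed by the vertices of $P$, such that $\sum_x\langle u_x,\phi(x)\rangle>\sum_x\langle u_x,\psi(x)\rangle$ for all pure $\psi$. Fix a pure $\psi$ maximizing the right side.

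Player 2 names a vertex $x$ and has utility zero. Player 1 earns $\langle u_x,y\rangle$ from $(x',y)$. The profile draws $x$ uniformly and recommends $(x,\psi(x))$ to Player 1 and $x$ to Player 2. Any pure linear deviation yields another pure map $P\to\operatorname{co}\mathcal X_0$, so it gains nothing. The deviation $(x,y)\mapsto(x,\phi(x))$ gains. ∎

## 5 Example

Consider a small DAG decision problem in the sense of Zhang et al. (2023). The player chooses $l$, $m$ or $r$. One later decision point, with actions $a,a'$, can follow $l$ or $m$. Another, with actions $c,c'$, can follow $m$ or $r$. The strategy set $N$ consists of the nonnegative solutions of
$$l+m+r=1,\qquad a+a'=l+m,\qquad c+c'=m+r.$$
In $N^+$, the first constraint becomes $l+m+r\le1$. The map
$$\phi(l,m,r,a,a',c,c')=\tfrac12\,(l,m,l,a,a',a,a')$$
is a linear deviation of $N^+$.

Suppose that $\phi$ were a mixture of pure deviations. Each coordinate of $\phi$ is half an atom. So each coordinate of a pure summand is either zero or twice that of $\phi$. Some summand $\psi$ has $\psi_a=a$. The second constraint forces $\psi_{a'}=a'$, $\psi_l=l$ and $\psi_m=m$. The third then forces $\psi_r=l$. When $l$ is recommended, $\psi$ plays both $l$ and $r$ with probability one, which is impossible.

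Appendix B.3 shows that a minimal counterexample to (4)⇒(1) would contain a copy of this obstruction.

## 6 Randomized Mediators

Two polytopes are *projectively equivalent* if their cones $K$ are linearly isomorphic. Up to affine isomorphism, the polytopes equivalent to $\operatorname{co}\mathcal Z$ are the sets
$$\Big\{z\ge0:\ z(p_j)=\sum_a z(ja)\ \ \forall j,\quad w(z)=1\Big\},\tag{1}$$
where $w$ is a linear form that is positive on $\operatorname{co}\mathcal Z$. For example, if a player repeats $\mathcal Z$ and $w$ measures the duration of a round, then (1) is its set of long-run rates of play.

**Theorem 6.1.** *A polytope has an exact mediator if and only if it is projectively equivalent to a sequence-form polytope.*

The mediator for (1) draws a random starting sequence and then behaves like the mediator of ZFS. Appendix C gives the proof. Among polygons, triangles and parallelograms have exact deterministic mediators, the other quadrilaterals have only randomized ones, and the rest have none.

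For $p,q\in\operatorname{co}\mathcal X$, let $\operatorname{dist}(p,q)$ be the largest $\ell_1$ distance between the resulting distributions over final sequences, over all ways of choosing the observations. Call a mediator *$\varepsilon$-exact* if $\mu$ is linear and the following holds for every $\mathcal X$: each linear $\phi:P\to\operatorname{co}\mathcal X$ has an induced map $\phi'$ with $\operatorname{dist}(\phi(x),\phi'(x))\le\varepsilon$ for all $x\in P$. This definition makes sense for any compact convex $P$.

**Theorem 6.2.** *Every nonempty compact convex set $P\subset\mathbb R^n$ has an $\varepsilon$-exact mediator for every $\varepsilon>0$.*

The mediator answers a bounded number of very noisy linear queries. That number does not depend on the size or depth of $\mathcal X$. Appendix D gives the proof.

## 7 Conclusion and Future Research

We have determined which strategy polytopes admit a mediator interpretation of linear deviations, with deterministic, randomized and approximate mediators. We leave three questions open.

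1. Which polytopes outside the scope of Corollary 4.2 are purifiable? In particular, is the octahedron the only one of positive dimension that is neither a product nor a join?
2. Our $\varepsilon$-exact mediators are very large. Which strategy sets have small ones?
3. Which polytopes have an exact mediator with finitely many states but no bound on the number of queries?

## A Discussion

### A.1 The Outside Option Is Needed

The octahedron is not a product, since it has no square face. It is not a join, since three-dimensional joins are pyramids. So it is not a sequence-form polytope. Gubeladze and Love (2013) describe the extreme maps between cross-polytopes, and we give a direct proof of the case we need.

**Proposition A.1.** *The octahedron is purifiable.*

*Proof.* Write it as $O=\{y\in[-1,1]^4:\sum_i y_i=0\}$. A deviation sends the three antipodal pairs of vertices to pairs $c\pm d^1$, $c\pm d^2$, $c\pm d^3$. Here $c\in O$, and the $d^k$ are arbitrary points of
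$$B(c)=\Big\{d:\sum_i d_i=0,\ |d_i|\le w_i\Big\},\qquad w_i=1-|c_i|.$$
By duality, the support function of $B(c)$ is $\theta\mapsto\min_t\sum_iw_i|\theta_i-t|$.

Cut each facet into four triangles at its edge midpoints, and cone these from $0$. On each resulting tetrahedron, $w$ is affine in $c$. By symmetry, consider a tetrahedron over the facet $c_4=1$. At its vertices, $w$ is $(1,1,1,1)$, zero, or the indicator of two of the first three coordinates. The median of $\theta_1,\theta_2,\theta_3$ is a minimizing $t$ in all these cases, and hence throughout the tetrahedron. So $B(c)$ is the corresponding Minkowski combination of its values at the four vertices.

Every deviation is therefore a mixture of deviations in which $c$ is $0$, a vertex or an edge midpoint, and each $d^k$ is a vertex of $B(c)$. In these cases $c+B(c)$ is $O$, a vertex or an edge, so the deviation is pure. ∎

### A.2 Relation to Earlier Work

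The closest work is ZFS, which supplies the forward implications of Theorem 4.1 and the flow argument in Appendix C.1. Zhang, Anagnostides, Farina and Sandholm (2024) allow several mediators but keep tree-form strategy sets. Daskalakis et al. (2025), Anagnostides et al. (2026) and Pollatos and Marchesi (2026) give learning algorithms on general strategy sets. We know of no earlier converse to the mediator interpretation.

Whether extreme maps preserve extreme points has been studied for normed spaces (Lindenstrauss and Perles, 1969), for cones (Loewy and Schneider, 1975; O'Brien, 1975), and for particular pairs of polytopes (Bogart et al., 2011; Gubeladze and Love, 2013).

Our proofs borrow three further ideas. The eigenvector step in Lemma B.2 is due to Loewy and Schneider. Lemma C.3 is a polyhedral counterpart of the characterization of read-once functions (Gurvich, 1977; Karchmer et al., 1993). Appendix D combines the random-walk view of weak measurements (Oreshkov and Brun, 2005) with a discrete Skorokhod embedding (cf. Chacon and Walsh, 1976).

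## B Proof of Theorem 4.1

### B.1 The Graph of Atoms

Suppose that all atoms of $P$ are Boolean. Let $\Gamma$ be the graph on the atoms in which $a$ and $b$ are adjacent when $a+b\le1$. Define
$$P_\Gamma=\Big\{z\ge0:\ \sum_{a\in Q}z_a=1\text{ for every maximal clique }Q\Big\}.$$
A *cograph* is a graph with no induced path on four vertices. A cograph with at least two vertices is either disconnected or the join of two smaller graphs (Seinsche, 1974).

**Lemma B.1.** *Suppose that all atoms are Boolean.*

- *(a) Every Boolean function is the sum of a clique. The maximal cliques are those with sum $1$. Hence $x\mapsto(a(x))_a$ embeds $P$ in $P_\Gamma$.*
- *(b) For $z\in P_\Gamma$ and Boolean $f$, the number $z(f)=\sum_{a\in S}z_a$ is the same for all cliques $S$ with sum $f$. If $a\mapsto z_a$ extends linearly to $V$, then $z\in P$.*
- *(c) If $\Gamma$ is a cograph, then $P_\Gamma$ is a sequence-form polytope.*

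*Proof.* (a) If $f\ne0$ is Boolean, any atom $a\in[f]$ satisfies $a\le f$. Then $f-a$ is Boolean with smaller support, and we induct. A clique with sum $f$ can be extended exactly when some atom lies below $1-f$.

(b) Fix a clique $T$ with sum $1-f$. Then $S\cup T$ is a maximal clique, which determines $z(f)$. A linear extension is nonnegative on $K$ and sends $1$ to $1$, so it is a point of $P$.

(c) A single vertex gives a point, and a disjoint union gives a product. In a join of graphs, a maximal clique is a union of one maximal clique from each side. So $z$ gives a common weight $t$ to those on one side and $1-t$ to those on the other. This is the join of the two polytopes. ∎

For each remaining implication, we show that the atoms are Boolean, that $P=P_\Gamma$, and that $\Gamma$ is a cograph.

### B.2 Proof that (3) Implies (1)

*Step 1: atoms are Boolean.* For an atom $a$, decompose the map $(a,0,0,0,0)$. Some pure summand has a nonzero Boolean first coordinate in $[a]$, and this must be $a$.

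*Step 2: relations split into Boolean relations.* Let $g_1+g_2=h_1+h_2=f$ in $K$, scaled so that $f\le1$. Decompose the map $(f,f,h_1,g_1,0)$. Every pure summand has equal first and second coordinates. So $(g_1,g_2,h_1,h_2)$ is a nonnegative combination of Boolean quadruples in which $\hat g_1+\hat g_2=\hat h_1+\hat h_2$ is Boolean.

*Step 3: $P=P_\Gamma$.* Let $z\in P_\Gamma$. We show by induction on dimension that $a\mapsto z_a$ extends linearly to each face $G$ of $K$. This is clear if $\dim G\le1$.

Otherwise, the extensions on the proper faces of $G$ agree on overlaps. They define a function $\zeta$ on the relative boundary $\partial G$, equal to $z(f)$ at each Boolean $f$. If $g_1+g_2=h_1+h_2$ with all four terms in $\partial G$, then
$$\zeta(g_1)+\zeta(g_2)=\zeta(h_1)+\zeta(h_2).$$
Indeed, $\zeta$ is linear on each of the four faces involved. For each Boolean quadruple from Step 2, both sides equal $z(\hat g_1+\hat g_2)$.

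Every two-dimensional section of $G$ is generated by two elements of $\partial G$. Hence $\zeta(g_1+g_2):=\zeta(g_1)+\zeta(g_2)$ is well defined on $G$ and linear on each such section. It is therefore additive and positively homogeneous, and so extends linearly. Taking $G=K$ gives $z\in P$.

*Step 4: if $a\neq d$ are nonadjacent atoms, the Boolean functions in $[a+d]$ are $0$, $a$ and $d$.* Let $b\in[a+d]$ be an atom, so that $a+d=tb+h$ for some $t>0$ and $h\in K$. Step 2 gives a Boolean quadruple with $\hat h_1=b$, $\hat g_1\in\{0,a\}$ and $\hat g_2\in\{0,d\}$. Since $a+d$ is not Boolean, $b\le a$ or $b\le d$. Thus $b\in\{a,d\}$, and Lemma B.1(a) gives the claim.

*Step 5: $\Gamma$ is a cograph.* Suppose that $a,b,c,d$ is an induced path. Choose vertices $x_{ac},x_{ad},x_{bd}$ of $P$ at which the two named atoms equal $1$. Set
$$f=1-\tfrac{b+c}2,\qquad g=\tfrac12,\qquad h=\tfrac{a+d}2,\qquad k=\tfrac a2,\qquad k'=\tfrac d2.$$
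This maps $P$ into $\operatorname{co}\mathcal X_0$, because $2(f-g)=1-b-c$ and $2(f-h)=(1-a-b)+(1-c-d)$.

Take a pure summand with $\hat k=a$. At $x_{ad}$ we have $\hat g=1$ and $g-k'=0$, so $\hat k'=1$ there. Hence $\hat k'=d$, and $\hat f\ge\hat g\ge\max(a,d)$. The function $f-h$ vanishes at $x_{ac}$ and $x_{bd}$, so $\hat h=\hat f=1$ at both. But Step 4 gives $\hat h\in\{0,a,d\}$, while $a(x_{bd})=d(x_{ac})=0$. This is a contradiction. ∎

### B.3 Proof that (4) Implies (1)

Call a linear operator $L$ on $V$ *positive* if $LK\subseteq K$. Call it *Boolean* if it is positive and sends Boolean functions to Boolean functions.

View $P^+$ as the convex hull of $P$ and $0$ in $V^*$. If $L$ is positive and $L1\le1$, its adjoint is a deviation of $P^+$ fixing the vertex $0$. Its pure summands also fix $0$, so they are adjoints of Boolean operators. After scaling, (4) therefore implies:

$(\star)$ *Every positive operator is a nonnegative combination of Boolean operators.*

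Assume $(\star)$. For an atom $a$ and a point $x\in P$, decompose the operator $f\mapsto f(x)a$. Some summand sends $1$ to a nonzero Boolean member of $[a]$. So all atoms are Boolean.

**Lemma B.2.** *Every nonzero indecomposable face $G$ of $K$ equals $[e_G]$ for a Boolean $e_G$. Let $P_G$ be the polytope with cone $G$ and constant function $e_G$. Its Boolean functions are the Boolean functions of $P$ that lie in $G$, and it satisfies $(\star)$.*

*Proof.* Let $W=\operatorname{span}G$. Take a linear projection $\Pi_0$ onto $W$ and a point $g$ in the relative interior of $G$. Take a functional $\lambda$ that is nonnegative on $K$ and vanishes there exactly on $G$. For large $t$, the operator $\Pi f=\Pi_0f+t\lambda(f)g$ maps every atom into $G$. It also fixes $W$ pointwise.

Each Boolean summand of $\Pi$ maps $K$ into $G$ and has every atom of $G$ as an eigenvector, with eigenvalue $0$ or $1$. Two different eigenvalues would decompose $G$. So some summand $E$ is the identity on $W$. Put $e_G=E1$. It is Boolean, lies in $G$, and dominates every atom $a=Ea$ of $G$.

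Every nonnegative functional on $G$ extends to $K$ through $E$. Hence every vertex of $P_G$ is the restriction of a vertex $x$ of $P$ with $e_G(x)=1$. So the Boolean functions of $P$ in $G$ are Boolean on $P_G$. Conversely, a Boolean function of $P_G$ is a sum of atoms and is at most $e_G\le1$, so it is Boolean on $P$.

Finally, if $L$ is a positive operator on $W$, decompose $LE$ and restrict the summands to $W$. ∎

Let $S$ be a clique with sum $f$, and let $G$ be a component of $[f]$. The part of $f$ in $G$ is Boolean and lies in the relative interior of $G$. Therefore
$$\sum_{a\in S\cap G}a=e_G.\tag{2}$$
In particular, atoms in different components of $[f]$ are adjacent.

We now prove by induction on $\dim P$ that $(\star)$ makes $P=P_\Gamma$ and $\Gamma$ a cograph. This is clear for a point. By Lemma B.2, we may assume it for $P_G$ whenever $G$ is a proper indecomposable face. The graph of $P_G$ is the induced subgraph $\Gamma_G$ on the atoms of $G$.

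*Step 1: $P=P_\Gamma$.* Let $z\in P_\Gamma$ and fix a vertex $x$. The face $K_x=\{f\in K:f(x)=0\}$ spans a complement of the constants in $V$. For each component $G$ of $K_x$, every maximal clique of $\Gamma_G$ has weight $z(e_G)$. By induction, $z$ extends linearly to $G$.

Combine these extensions into a functional $\zeta$ on $V$ with $\zeta(1)=1$. If an atom $a$ is not in $K_x$, then $1-a$ is, and $\zeta(1-a)=z(1-a)=1-z_a$. So $\zeta$ extends $z$.

*Step 2: an induced path gives overlapping blocks.* A *block* is a maximal proper indecomposable face. For distinct blocks $[u]$ and $[v]$, with $u,v$ Boolean,
$$[u]\text{ and }[v]\text{ share an atom}\quad\Longrightarrow\quad u+v\ge1.\tag{3}$$
Otherwise both lie in some $K_x$, and hence in one component of it, contrary to maximality.

Suppose that $a,b,c,d$ is an induced path. By (2), the atoms $a,c$ lie in one component $G$ of $[1-b]$, and $b,d$ lie in one component $G'$ of $[1-c]$. Let $Q$ be a maximal clique containing $b$ and $c$. By (2), $Q\cap G$ sums to $e_G$ and $Q\cap G'$ sums to $e_{G'}$. If these sets were disjoint, we would have $a+d\le e_G+e_{G'}\le1$. So $G$ and $G'$ share an atom. No block contains both, because the graph of a block is a cograph. Hence there are distinct blocks $[u]$ and $[v]$ sharing an atom. The path is not used again.

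*Step 3: each block has a part that can be changed freely.* Put
$$l=1-v,\qquad m=u+v-1,\qquad r=1-u.$$
These are nonzero Boolean functions with sum $1$, and $u=l+m$, $v=m+r$.

The cograph $\Gamma_{[u]}$ has at least two vertices. It is not a join, since $[u]$ is indecomposable, so it is disconnected. Moreover:

$(\dagger)$ If $f\le u$ is Boolean and $f\notin\{0,u\}$, then the atoms below $f$ or below $u-f$ all lie in one connected component of $\Gamma_{[u]}$.

This holds because every atom below $f$ is adjacent to every atom below $u-f$.

Let $\mathcal A$ be a connected component of $\Gamma_{[u]}$ other than the one containing the atoms below $l$ or $m$. Choose $\mathcal C$ in $\Gamma_{[v]}$ likewise, avoiding the atoms below $m$ or $r$. The sets $\mathcal A$ and $\mathcal C$ are disjoint, since an atom in both blocks lies below $m$.

We claim that every neighbor of an atom $a\in\mathcal A$ is in $\mathcal A$ or lies below $r$. Write $u-a$ as the sum of a clique $S\subseteq\mathcal A$, and $r$ as the sum of a clique $T$. A neighbor of $a$ lies in a component $H$ of $[1-a]$. By (2), it is at most the sum of $(S\cup T)\cap H$. This proves the claim unless $H$ contains both some $s\in S$ and some $t\in T$.

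In that case, take a block $[w]\supseteq H$ with $w$ Boolean. It differs from $[u]$ because $t\notin[u]$, and from $[v]$ because $s\notin[v]$. It shares $s$ with $[u]$ and $t$ with $[v]$. By (3), $w\ge r$ and $w\ge l$. Then $w-r\le u$ is Boolean and dominates both $l$ and $s$. By $(\dagger)$, $w-r=u$. So $w=1$, which is impossible for a proper face. This proves the claim.

Consequently, if a maximal clique $Q$ meets $\mathcal A$, then $Q\cap\mathcal A$ sums to $u$. Take two vertices with $u=1$, and overwrite the $\mathcal A$-coordinates of one by those of the other. The result is a 0/1 point of $P_\Gamma=P$, so it is a vertex. The values of $l,m,r$ are unchanged. The same holds for $\mathcal C$ and $v$.

*Step 4: the obstruction of Section 5 appears.* Fix $a\in\mathcal A$ and $c\in\mathcal C$. Since $a\ne u$, for each $i\in\{0,1\}$ some vertex has $u=1$ and $a=i$. Let $\alpha_i$ be its $\mathcal A$-coordinates. Define $\gamma_i$ in the same way from $v$, $c$ and $\mathcal C$.

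Fix three vertices at which $l$, $m$ and $r$, respectively, equal $1$. Overwrite the first by $\alpha_i$, the second by $\alpha_i$ and $\gamma_i$, and the third by $\gamma_i$. This gives vertices $x_l^i,x_m^i,x_r^i$ with
$$x_m^1-x_m^0=(x_l^1-x_l^0)+(x_r^1-x_r^0).$$
Define
$$Lf=\big(f(x_l^0)+f(x_r^0)\big)\,l+f(x_m^0)\,m+\big(f(x_m^1)-f(x_m^0)\big)\,a.$$
At a vertex with $a=i$, the value of $Lf$ is $f(x_l^i)+f(x_r^i)$, $f(x_m^i)$ or $0$, according as $l$, $m$ or $r$ equals $1$. So $L$ is positive. Substitution gives
$$La=Lc=a,\qquad Ll=Lr=l,\qquad Lm=m,\qquad L(v-c)=u-a.$$

By $(\star)$, some Boolean summand $L'$ has $L'a=a$. Then $L'l+L'm\ge a$, while $L'l\le l$ and $L'm\le m$. Hence $(L'l)(x_l^1)=1$ and $(L'm)(x_m^1)=1$.

At $x_m^1$, the function $L'(v-c)\le u-a$ vanishes, so $L'c=L'v\ge L'm=1$ there. Since $L'c\in[a]$, it follows that $L'c=a$.

At $x_l^1$, the function $L'm$ vanishes, so $L'r=L'v\ge L'c=1$ there. Thus $L'(l+r)$ equals $2$ at $x_l^1$, although $l+r$ is Boolean. This contradiction shows that $\Gamma$ is a cograph. ∎

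## C Proof of Theorem 6.1

### C.1 Construction of the Mediator

Let $P$ be given by (1). We use Lemma D.1 of ZFS and its proof. Every nonnegative linear function on $\operatorname{co}\mathcal Z$ has a unique *canonical* coefficient vector: one that is nonnegative and has a zero at some action of each decision point. It is obtained from any coefficient vector by working bottom-up. At each decision point, the least coefficient of an action is subtracted from all actions and added to the parent.

Let $(w_\tau)$ be the canonical vector of $w$. The mediator answers its first query with a sequence $\tau$ of $\mathcal Z$, drawn with probability $w_\tau z(\tau)$. It then continues from state $\tau$, answering $a$ to a query $\tilde\jmath$ with probability $z(\tilde\jmath a)/z(p_{\tilde\jmath})$. The history that starts at $\tau$ and ends at $\tau'$ has probability $w_\tau z(\tau')$. So $\mu$ is linear, and so is every induced map.

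Conversely, let $\phi:P\to\operatorname{co}\mathcal X$ be linear. Extend it homogeneously, so that $\phi_\varnothing=w$. Let $A(\sigma,\cdot)$ be the canonical vector of $\phi_\sigma$. The vector $\sum_aA(ja,\cdot)$ is nonnegative and represents $\phi_{p_j}$. Let $B(j,\tilde\jmath)\ge0$ be the amount subtracted at $\tilde\jmath$ in making it canonical. Then, with $B(j,p_\varnothing)=0$,
$$A(p_j,\tau)+B(j,p_\tau)=\sum_aA(ja,\tau)+\sum_{\tilde\jmath\in C_\tau}B(j,\tilde\jmath).$$
The deviator begins with the first query. In state $(j,\tau)$, it then plays or queries with probabilities proportional to the terms on the right. By induction, it reaches $(\sigma,\tau)$ with probability $A(\sigma,\tau)z(\tau)$, and queries $\tilde\jmath$ at $j$ with probability $B(j,\tilde\jmath)z(p_{\tilde\jmath})$. So it induces $\phi$.

### C.2 Necessity

Let $(\mathcal Y,\mu)$ be an exact mediator for $P$. A *flow* on a tree is a family $\phi_\sigma\in K$ with $\phi_{p_j}=\sum_a\phi_{ja}$ for all $j$. Its *total* is $\phi_\varnothing$. The flows on a given tree form a pointed polyhedral cone. Call $f\ne0$ *rigid* if it is the total of a flow that spans an extreme ray, on some tree. We call that flow a *witness*. Atoms are rigid, using the trivial tree.

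If a flow has a rigid value $\phi_\sigma=f$, we may *pin* it by attaching a witness for $f$ at $\sigma$, through additional observations. Every summand of the enlarged flow then has a multiple of $f$ at $\sigma$.

**Lemma C.1.** *Rigid functions $f,g$ with $[f]=[g]$ are proportional.*

*Proof.* Suppose not, and let $n$ exceed the number of sequences of $\mathcal Y$. Choose $1\ge f_1\ge\dots\ge f_n$ that are alternately positive multiples of $f$ and $g$. Take a chain of $n$ decisions between stopping and continuing, and let $\sigma_i$ denote continuing $i$ times. Set $\phi_\varnothing=1$ and $\phi_{\sigma_i}=f_i$, and pin each $f_i$. By exactness, $\phi$ is induced by a mixture of deterministic deviators.

Consider one of these deviators. If it can arrive at $\sigma_i$ with mediator state $\tau$, it does so for exactly those $y\in\mathcal Y$ with $y(\tau)=1$. Its subsequent play therefore contributes a flow below $\sigma_i$ with total $\mu_\tau$. By pinning, $\mu_\tau$ is a multiple of $f_i$.

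Since $f_n\ne0$, some deviator in the mixture arrives at $\sigma_n$ in a state $\tau_n$ with $\mu_{\tau_n}\ne0$. On the way, it arrives at each $\sigma_i$ in a state $\tau_i$. These states lie in order on one path, so each $\mu_{\tau_i}$ is a nonzero multiple of $f_i$. Consecutive states differ, and hence all $n$ are distinct. This is a contradiction. ∎

**Lemma C.2.** *Some $e$ in the interior of $K$ lies in the cone generated by $S$, for every set $S$ of atoms with no common zero.*

*Proof.* Let $[e_1],\dots,[e_s]$ be the distinct maximal faces generated by rigid functions, with each $e_i$ rigid. Every atom lies in one of them.

We first show that no two share an atom. Suppose that $a\in[e_1]\cap[e_2]$. Scale $e_1,e_2$ so that $\max\{t:e_i\ge ta\}=1$. Then $a\notin[e_i-a]$. Consider the flow with two decision points at the root given by
$$e_1+(e_2-a)=e_2+(e_1-a),$$
with $e_1$ and $e_2$ pinned. Some extreme summand has total $f=t_1e_1+g_2=t_2e_2+g_1$, with $t_1>0$ and $g_i\in[e_i-a]$. Since $a\in[f]$ and $a\notin[g_1]$, we also have $t_2>0$. So $f$ is rigid and $[f]$ contains both faces, contrary to maximality.

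Next, take a minimal linear dependence among atoms, and write it as an equality of two positive combinations. This is a flow with two decision points at the root, and minimality makes it extreme. Its total is rigid, so all its atoms lie in one $[e_i]$. Minimal dependences span all dependences, and therefore $K=[e_1]\oplus\dots\oplus[e_s]$.

Put $e=\sum_ie_i$. If $S$ has no common zero, its sum is interior to $K$. So the sum of $S\cap[e_i]$ equals $te_i+g$ for some $t>0$ and $g\in K$. Form the flow given by these two splittings, with $te_i$ pinned. Some extreme summand is nonzero at the pinned sequence. Its total is rigid, generates $[e_i]$, and is a nonnegative combination of $S$. By Lemma C.1, it is a positive multiple of $e_i$. ∎

Replace $P$ by the projectively equivalent polytope whose constant function is $e$. The next lemma completes the proof.

**Lemma C.3.** *Suppose that every set of atoms with no common zero has $1$ in its cone. Then $P$ is a sequence-form polytope.*

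*Proof.* Let $S$ be a minimal set with no common zero, and write $1=\sum_{a\in S}\lambda_aa$ with $\lambda_a\ge0$. Each $\lambda_aa$ is at most $1$, with equality where the other members of $S$ vanish. So $\lambda_a=1$, and $S$ sums to $1$.

Let $x$ be a vertex and $a$ an atom with $a(x)>0$. The atoms vanishing at $x$, together with $a$, have no common zero. Some subset of them sums to $1$, so $a(x)=1$. Thus all atoms are Boolean, and every set with no common zero contains a maximal clique of $\Gamma$.

Suppose that $a,b,c,d$ is an induced path. Take maximal cliques $Q\ni a,b$ and $Q'\ni c,d$. The set $U=(Q\setminus\{b\})\cup(Q'\setminus\{c\})$ has no common zero, since such a point would have $b=c=1$. So $U$ contains a clique $S$ with sum $1$. At a vertex where $a=c=1$, the only nonzero member of $U$ is $a$, so $a\in S$. Symmetrically $d\in S$, although $a$ and $d$ are nonadjacent. Hence $\Gamma$ is a cograph.

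Finally, let $z$ be a vertex of $P_\Gamma$. The atoms with $z_a=0$ contain no maximal clique, so they vanish at some $x\in P$. A vertex of $P_\Gamma$ is determined by its zero coordinates, so $z=x$. Thus $P=P_\Gamma$, and Lemma B.1(c) applies. ∎

## D Proof of Theorem 6.2

A point needs no queries. Otherwise, assume that $P$ lies in the unit ball and has $0$ in its interior. The convex set $D=\{y:1+\langle y,x\rangle\ge0\ \forall x\in P\}$ contains the unit ball and lies in a ball of some radius $R$ about $0$.

We will choose small $\delta,\eta,h>0$ and a large integer $T$, in that order. Let $U$ be a finite $\eta$-net of the unit sphere. Let $M:\mathbb R^U\to\mathbb R^n$ send each basis vector $\mathbf 1_v$ to $v$. We require $2R\eta+h|U|\le\delta/2$.

*The mediator.* It keeps a point $k\in(h\mathbb Z)^U$, initially $0$. A query $v\in U$ is legal if fewer than $T$ queries have been made and both points $M(k\pm h\mathbf 1_v)$ lie in $D$. The answer is a sign, and $k$ moves by $\pm h\mathbf 1_v$. A history with $t$ answers that ends at $k$ has sequence-form weight
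$$2^{-t}\big(1+\langle Mk,x\rangle\big).$$
These weights are nonnegative, are linear in $x$, and satisfy the sequence-form constraints. When $x=0$, the answers are fair coins. The probability of a complete run under $x$ is its probability under $0$ times $1+\langle Mk,x\rangle\le1+R$, where $k$ is the final point.

*Rounding the target.* Fix $\mathcal X$ and $\phi$. Splitting decisions into chains, we may assume that each has at most two actions. Put $q=\phi(0)$. If $q(\sigma)=0$, then $\phi_\sigma=0$ and we discard $\sigma$. Write
$$\phi_\sigma(x)=q(\sigma)\big(1+\langle y_\sigma,x\rangle\big),\qquad y_\sigma\in D.$$
At a decision point $j$, the point $y_{p_j}$ is the average of the $y_{ja}$ with weights $q(a|j)=q(ja)/q(p_j)$. So $y_{ja}-y_{p_j}=\theta_{ja}g_j$ for a unit vector $g_j$ and scalars with mean zero and $|\theta_{ja}|\le2R$. Choose $v_j\in U$ within $\eta$ of $g_j$, and define
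$$s_\varnothing=0,\qquad s_{ja}=s_{p_j}+(1-\delta)\theta_{ja}\mathbf 1_{v_j},\qquad \xi_\sigma=Ms_\sigma-(1-\delta)y_\sigma.$$

Fix any choice of observations, play according to $q$, and let $z$ be the final sequence. Along the play, $y$, $s$ and $\xi$ are martingales starting at $0$. Orthogonality of increments gives $\mathbb E\sum\theta^2=\mathbb E\|y_z\|^2\le R^2$. Hence
$$\mathbb E\|s_z\|^2\le R^2,\qquad \mathbb E\|\xi_z\|^2\le\eta^2R^2.\tag{4}$$

*An ideal deviator.* For now, ignore legality and let the answers be fair coins. For real $t$ and $i\in h\mathbb Z$, let $\nu_t(i)=\max\{0,1-|t-i|/h\}$. This is the law of unbiased rounding of $t$. The deviator maintains the following invariant: it reaches $\sigma$ with probability $q(\sigma)$, and conditionally on this, the coordinates $k(v)$ are independent with laws $\nu_{s_\sigma(v)}$.

At $j$, put $t=s_{p_j}(v_j)$ and $t_a=s_{ja}(v_j)$, and let
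$$\beta(i)=\frac1h\Big(\sum_aq(a|j)\,|t_a-i|-|t-i|\Big).$$
This is nonnegative by convexity, and it vanishes unless $i$ lies between the $t_a$. Since $\frac12|t-i-h|+\frac12|t-i+h|-|t-i|=h\nu_t(i)$, we have
$$\nu_t(i)+\tfrac12\beta(i-h)+\tfrac12\beta(i+h)=\sum_aq(a|j)\,\nu_{t_a}(i)+\beta(i).\tag{5}$$
When $k(v_j)=i$, the deviator plays $a$ or queries $v_j$ with probabilities proportional to the terms on the right. The walk has bounded range and stops almost surely. Its expected visit counts are therefore the unique solution of its balance equations, and (5) shows that they equal the right side. So it plays $a$ at $i$ with probability $q(a|j)\nu_{t_a}(i)$, which preserves the invariant.

*Legality.* Each query adds $h^2$ to $\|k\|^2$ in expectation. By (4) and the invariant, the expected number of queries is at most $R^2/h^2+|U|$.

Whenever a query is made at $j$, both points $k\pm h\mathbf 1_{v_j}$ are within $\ell_1$ distance $h|U|$ of the segment between the $s_{ja}$. Also $\|\xi_{ja}\|\le\|\xi_{p_j}\|+2R\eta$. So if $\|\xi_{p_j}\|\le\delta/2$, the images of both points under $M$ are within $\delta$ of $(1-\delta)D$, and hence lie in $D$. By (4) and the inequalities of Doob and Markov, some query is illegal with probability at most
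$$\gamma=\frac{4\eta^2R^2}{\delta^2}+\frac{R^2/h^2+|U|}{T}.$$

*The error.* The real deviator follows the ideal one until a query would be illegal, and then plays arbitrarily without querying. Let $\phi'$ be the map it induces, and couple the two deviators under fair coins.

The distribution of play under $\phi(x)$ is obtained by weighting ideal runs by $1+\langle y_z,x\rangle$. The distribution under $\phi'(x)$ is obtained by weighting real runs by $1+\langle Mk,x\rangle$. Both weights lie in $[0,1+R]$, and the runs agree except with probability $\gamma$. Taking the expectation over ideal runs, the $\ell_1$ distance is at most
$$2(1+R)\gamma+\mathbb E\|Mk-y_z\|\ \le\ 2(1+R)\gamma+h|U|+\eta R+\delta R.$$
This bound does not depend on $\mathcal X$, $\phi$, $x$ or the observations. Choosing $\delta$, then $\eta$, then $h$, and then $T$ makes it at most $\varepsilon$. ∎
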